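# Adaptive terminal sets in robust distributed model predictive control: conic reformulations and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust distributed model predictive controller of Wang and Manzie adapts the sizes of its local terminal sets by solving a semidefinite program online. We study how far this program can be simplified. We construct star networks with $n$ states and a Euclidean bound on the hub state. On them, every linear or second-order cone formulation of quasi-polynomial size shrinks the terminal region, in some direction, by a factor $n^{\Omega(1/\log\log n)}$. The formulation may be tailored to the plant and may use any terminal law and any local terminal sets containing the origin. The proof gives the same type of lower bound for packing semidefinite constraints. Two further limits are sharp. For agents with $k\ge2$ states and polytopic constraints, matrix inequalities of order $k$ suffice, whereas no bounded number of smaller ones does. For an agent with $d$ coupling terms, a weighted $4/3$-norm condition loses at most $d^{1/4}$, and no description with $\mathrm{poly}(d)$ bits improves this exponent.

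*Key words:* Distributed model predictive control; adaptive terminal sets; extended formulations; lower bounds.

## 1 Introduction

Distributed model predictive control (DMPC) needs a terminal constraint that can be divided among the agents. The usual choice is a Cartesian product of local ellipsoids. A fixed product can be very small, so Conte et al. (2016) let the sizes of the ellipsoids vary in time, and Darivianakis et al. (2020) made them decision variables. Wang and Manzie (2020), cited below as [WM], extended the second approach to systems with bounded disturbances.

This adaptation has a computational price. Invariance must be certified online, and the usual quadratic program becomes a semidefinite program with linear matrix inequalities (LMIs). For related tracking controllers, Aboudonia et al. (2022a, 2022b) remove the LMIs by diagonal dominance and assess the resulting conservatism in simulation. It is natural to ask whether a better linear program (LP) or second-order cone program (SOCP), designed offline for the given plant, could retain a fixed fraction of the terminal region.

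Such questions belong to the theory of extended formulations. Lower bounds are known for approximating certain spectrahedra (Braun et al., 2015) and the semidefinite cone (Fawzi, 2021; Song & Parrilo, 2023). They are also known for combinatorial problems (Kothari et al., 2017), where exponential bounds have recently appeared (Kothari & Lin, 2026; arXiv:2612.35578). The terminal constraint, however, is of *packing* type: nonnegative variables multiply positive semidefinite matrices, and the feasible set is down-closed. The cited results do not concern this class. To our knowledge, it was not known whether such constraints always have constant-factor LP approximations of polynomial size.

The main contribution of this paper is to show that they do not, and to quantify the consequences for the controller of [WM]. Specifically:

- On suitable star networks with $n$ states and a ball constraint at the hub, an LP or SOCP based on local terminal sets needs size $\exp(n^{\Omega(1)})$ to lose only a constant factor. With quasi-polynomial size it loses $n^{\Omega(1/\log\log n)}$ (Theorem 2 and Corollary 1). After delay lines are added, the size bound also holds for the set of feasible initial states, at any prescribed horizon (Corollary 2).
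- For agents with $k\ge2$ states and polytopic constraints, an exact reformulation whose size depends only on the dimensions needs LMIs of order exactly $k$ (Lemma 1 and Theorem 3).
- For one agent with $d$ coupling terms, the best worst-case loss of a condition described by $\mathrm{poly}(d)$ bits has order $d^{1/4}$ (Theorems 1 and 4).

Section 2 states the problem. Section 3 gives the reformulations and Section 4 the lower bounds. Section 5 revisits the example of [WM], and Section 6 concludes. The proofs are in the appendices.

**Notation.** We write $[k]=\{1,\dots,k\}$. The Euclidean and spectral norms are $\|\cdot\|$, standard basis vectors are $e_j$, and $\otimes$ is the Kronecker product. For a sign vector $z$ and an index set $T$, we put $\chi_T(z)=\prod_{v\in T}z_v$. Probabilities and expectations on finite sets are uniform unless stated otherwise.

## 2 Problem statement

Consider agents with states $x_i\in\mathbb R^{n_i}$, neighbourhoods $\mathcal N_i\ni i$ and dynamics

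$$x_i^+=\sum_{j\in\mathcal N_i}A_{ij}x_j+B_iu_i+w_i. \tag{1}$$

The global system is $x^+=Ax+Bu+w$, with $x\in\mathbb R^n$ and $x_i=T_ix$. The constraint sets $\mathcal X=\prod_i\mathcal X_i$ and $\mathcal U=\prod_i\mathcal U_i$ are convex and contain the origin in their interiors. The disturbance set satisfies $0\in\mathcal W\subseteq\{w:w^\top Ww\le1\}$ with $W\succ0$.

**Assumption 1.** The pair $(A,B)$ is controllable, and the following are fixed offline:

- a horizon $N$ and a gain $K$ such that $A_K=A+BK$ is Schur stable and the tightened constraint sets of [WM, (13)] are non-empty;
- terminal laws $u_i=\sum_{j\in\mathcal N_i}K_{f,ij}x_j$, with global gain $K_f$, under which a cost $\sum_ix_i^\top P_ix_i$ decreases by at least the stage cost;
- shape matrices $F_i\succ0$.

The local terminal sets are

$$\Omega_i(\beta_i)=\{x_i:x_i^\top F_ix_i\le\beta_i^2\}, \tag{2}$$

where the radii $\beta_i\ge0$ are chosen online. In [WM] they are written $\alpha_i^{1/2}$. Define

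$$H_{ij}=F_i^{1/2}(A_{ij}+B_iK_{f,ij})F_j^{-1/2},\qquad H_{i\mathrm w}=F_i^{1/2}T_i(A+BK_f)A_K^{N-1}W^{-1/2},$$

and put $\beta_{\mathrm w}=1$. With $j$ ranging over $\mathcal N_i\cup\{\mathrm w\}$, robust invariance is certified by multipliers $\sigma_{ij}\ge0$ such that

$$\begin{bmatrix}\beta_iI&[\beta_jH_{ij}]_j\\ \star&\operatorname{diag}(\sigma_{ij}I)_j\end{bmatrix}\succeq0,\qquad\sum_j\sigma_{ij}\le\beta_i. \tag{3}$$

This is [WM, (37)] in normalised coordinates, with the error ellipsoid taken to be the image of the disturbance ellipsoid. The radii must also satisfy

$$\Omega_i(\beta_i)\subseteq\mathcal X_i,\qquad\bigoplus_{j\in\mathcal N_i}K_{f,ij}\Omega_j(\beta_j)\subseteq\mathcal U_i. \tag{4}$$

The *terminal region* $\mathcal T$ is the union of the products $\prod_i\Omega_i(\beta_i)$ over all radii satisfying (3) and (4) for every agent. The *feasible region* $\mathcal F_N$ consists of the initial states from which the nominal model reaches $\mathcal T$ in $N$ steps within the tightened constraints.

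**Definition 1 (Conic description).** A description of size $(m,\kappa)$, with $m,\kappa\ge1$, is a representation

$$\mathcal S=\{x:\exists\eta,\ \Lambda_0(x,\eta)=0,\ \Lambda_l(x,\eta)\in\mathcal K_l\text{ for }l\in[m]\}, \tag{5}$$

where the maps $\Lambda_l$ are affine and the $\mathcal K_l$ are closed convex cones of dimension at most $\kappa$.

Auxiliary variables and equations are unlimited, and the coefficients are arbitrary real numbers. An LP has $\kappa=1$. An SOCP has $\kappa=3$ once its cones are split into three-dimensional ones, each of which is an LMI of order two. Convex quadratic constraints are a special case.

**Definition 2 (Surrogate).** A product $\prod_i\Omega_i$ of arbitrary sets containing the origin is *safe* if each of its points $x$ admits an input $u$ with $Ax+Bu\in\mathcal X$. Let $\mathcal T_{\rm safe}$ be the union of all safe products. For $C\ge1$, a set $\mathcal S$ is a *$C$-surrogate* if

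$$C^{-1}\mathcal T\subseteq\mathcal S\subseteq\mathcal T_{\rm safe}.$$

We call $C$ the *loss*.

Safety asks only for one nominal step within the state constraints. Thus $\mathcal T\subseteq\mathcal T_{\rm safe}$, and a surrogate may use other shapes, time-varying sets or nonlinear terminal laws.

**Problem 1.** How small can the LMIs in an exact description of $\mathcal T$ be?

**Problem 2.** How much must be lost if the terminal constraint is a small LP or SOCP?

## 3 Reformulations of the terminal constraint

### 3.1 Exact reformulation

Let $J_i=\{j\in\mathcal N_i\cup\{\mathrm w\}:H_{ij}\ne0\}$. The next lemma is the classical parametrisation of outer ellipsoids of a Minkowski sum (see Halder, 2018), written so that it is convex in the radii.

**Lemma 1.** *Condition (3) is feasible if and only if there are $\sigma_j,\tau_j\ge0$, $j\in J_i$, such that*

$$\beta_j^2\le\sigma_j\tau_j,\qquad\sum_j\sigma_j\le\beta_i,\qquad\sum_j\tau_jH_{ij}H_{ij}^\top\preceq\beta_iI. \tag{6}$$

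**Proof.** See Appendix A.1.

For polytopic constraints, (4) is linear in the radii, because the maximum of $\sum_ja_j^\top x_j$ over the product is $\sum_j\beta_j\|F_j^{-1/2}a_j\|$. In that case agent $i$ needs no LMI of order above $\max\{2,n_i\}$.

### 3.2 A condition independent of the state dimension

Let $\mathcal B_i$ be the set of nonnegative vectors $(\beta_j)_{j\in J_i\setminus\{i\}}$ for which (6) is feasible with $\beta_i=1$. Here $\beta_{\mathrm w}$ is treated as a variable. By homogeneity, $\mathcal B_i$ determines all the radii that agent $i$ can accept.

**Theorem 1.** *Suppose that $\|H_{ii}\|<1$ and $d:=|J_i\setminus\{i\}|\ge1$. There exist gains $\gamma_j>0$ such that $\mathcal L=\{b\ge0:\sum_j(\gamma_jb_j)^{4/3}\le1\}$ satisfies*

$$\mathcal L\subseteq\mathcal B_i\subseteq d^{1/4}\mathcal L.$$

**Proof.** See Appendix A.2.

Therefore (3) is implied by

$$\Big(\sum_{j\in J_i\setminus\{i\}}(\gamma_j\beta_j)^{4/3}\Big)^{3/4}\le\beta_i. \tag{7}$$

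This takes $2d$ three-dimensional cones, namely $(\gamma_j\beta_j)^2\le s_jt_j$ and $t_j^2\le s_j\beta_i$ with $s_j,t_j\ge0$, together with $\sum_js_j\le\beta_i$. The factor $d^{1/4}$ is a guarantee for one agent and may compound through a network. We make no claim about the offline cost of finding the gains.

## 4 Lower bounds

### 4.1 Star networks

Let $H_1,\dots,H_d$ be non-zero matrices such that $H=[H_1\cdots H_d]$ has full row rank. The associated *star network* has an unactuated hub $0$ and $d$ leaves:

$$x_0^+=\sum_{j=1}^dH_jx_j+w_0,\qquad x_j^+=u_j+w_j. \tag{8}$$

The constraints are $\|x_0\|\le1$, $\|x_j\|_\infty\le1/\|H_j\|$ and $\|u_j\|_\infty\le1$. We take $K=K_f=0$, $F_i=I$, $N\ge2$, identity stage weights and a sufficiently small disturbance box.

Assumption 1 holds with $P_0=I$ and $P_j=(1+\|H\|^2)I$. The sets (2) are therefore sublevel sets of the local terminal costs, as in [WM]. Since $A^2=0$, all $H_{i\mathrm w}$ vanish.

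By (6) and the Cauchy–Schwarz inequality, every $b\in\mathcal B_0$ satisfies

$$\sum_jb_j\|H_j^\top\theta\|\le1\quad\text{for all unit vectors }\theta. \tag{9}$$

This is the exact condition for leaf balls of radii $b_j$ to be mapped into the unit ball. It gives $b_j\le1/\|H_j\|$, so the leaf constraints are redundant and

$$\mathcal T=\{x:\|x_0\|\le1,\ (\|x_1\|,\dots,\|x_d\|)\in\mathcal B_0\}. \tag{10}$$

In particular, Theorem 1 gives every star network a $d^{1/4}$-surrogate described by an SOCP of size $O(n)$.

### 4.2 Linear and second-order cone surrogates

**Theorem 2 (Size of surrogates).** *There is a constant $c_0$ such that, for infinitely many integers $\ell$ and every integer $1\le r\le\ell$, some star network with scalar leaves and $\ell^r\le n\le\ell^{c_0r}$ states has the following property. Every conic description of a $C$-surrogate with $C\le\frac14(5/4)^r$ satisfies*

$$\kappa\log_2(12m\kappa)\ge\ell. \tag{11}$$

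**Proof.** See Appendices B.1–B.3.

The proof starts from a Max-Cut instance on which local linear reasoning is weaker than an eigenvalue bound. The lifting of Kothari et al. (2017) places one such instance on a small fraction of the coordinates. That is not enough here, because the test vectors $\theta$ in (9) are spread over all coordinates. We instead cover the hub coordinates by disjoint permuted copies of the instance and prove a lifting lemma for all copies at once. Kronecker powers then multiply the gap.

**Corollary 1.** *There is a constant $c>0$ for which the following hold.*

1. *For each $C\ge1$ there are $\delta>0$ and arbitrarily large star networks on which every LP or SOCP describing a $C$-surrogate has $m\ge\exp(n^\delta)$.*
2. *For each $a\ge1$ there are arbitrarily large star networks on which every $C$-surrogate with $\kappa\le(\log n)^a$ and $m\le\exp((\log n)^a)$ has $C\ge n^{c/(a\log\log n)}$.*

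**Proof.** See Appendix B.4.

By Lemma 1, the same regions have exact semidefinite descriptions of polynomial size. The obstruction also extends from the terminal constraint to the whole online problem.

**Corollary 2.** *Fix $N\ge1$ and a network of Theorem 2. Replace each leaf by a delay line of $N+1$ scalar agents, and let the disturbance box be sufficiently small. Consider any MPC problem that predicts $N$ nominal steps from $\bar x(0)=x$ and enforces $\bar x(N)\in\mathcal T_{\rm safe}$. If it is feasible on $C^{-1}\mathcal F_N$ with $C\le\frac18(5/4)^r$, then every conic description of its set of feasible initial states satisfies (11).*

**Proof.** See Appendix B.4.

**Remark 1.** For the matrices of Theorem 2, let $\mathcal P=\{\tau\ge0:\sum_j\tau_jH_jH_j^\top\preceq I\}$. Appendix B.3 also proves (11) for every set between $C^{-1}\mathcal P$ and $\mathcal P$ with $C\le\frac12(25/16)^r$. Hence packing constraints have no constant-factor LP or SOCP approximations of polynomial size in general, even when the data have rank one.

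**Remark 2.** If the hub constraint is the unit box, (10) is unchanged. Theorem 2 then holds for surrogates whose products are mapped into the unit ball at the hub, including all $\mathcal S\subseteq\mathcal T$. The ball constraint is needed only to cover arbitrary shapes. Terminal sets that are not unions of safe products are outside the scope of the theorem.

### 4.3 Order of the matrix inequalities

**Theorem 3.** *For all $k\ge2$ and $m\ge1$, there is a star network with $2k-1$ leaves and $k$ states per agent whose terminal region has no description by $m$ LMIs of order at most $k-1$.*

**Proof.** See Appendix B.5.

The network depends on $m$, but its dimensions do not. The order in Lemma 1 is thus optimal among exact reformulations whose size is bounded in terms of the dimensions.

### 4.4 Optimality of the exponent 1/4

**Theorem 4.** *Let $q$ be prime, let $1\le g<q$ be an integer, and let $d=q^2$ and $C<d^{1/4}/\sqrt g$. Consider the star networks with $d$ leaves, $\|H_j\|=1$ and at most $q^{g+1}$ states per agent. Suppose that a family $\mathfrak S$ of subsets of $\mathbb R^d_{\ge0}$ has, for each such network, a member that contains $C^{-1}\mathcal B_0$ and whose points satisfy (9). Then*

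$$\log_2|\mathfrak S|\ge q^{g+1}-q.$$

**Proof.** See Appendix B.6.

Take $g=2a<q$ for an integer $a\ge1$. Any format that stores the condition on the radii in $d^a$ bits, conic or not, then loses at least $d^{1/4}/\sqrt{2a}$ on some network. Conversely, testing the inclusions of Theorem 1 on the coordinate axes gives $1\le\gamma_j\le d^{1/4}$ for these networks. Rounding the gains up to integers yields loss $2d^{1/4}$ with $O(d\log d)$ bits.

## 5 The mass-spring-damper example

The example of [WM] is a chain of three agents with two states each and box constraints. Its invariance LMIs have orders 10, 14 and 10. Lemma 1 replaces them by at most $3+4+3$ cones $\beta_j^2\le\sigma_j\tau_j$, three LMIs of order two and three linear inequalities. The online problem of this example is therefore exactly an SOCP.

The same holds for every network of two-state agents with polytopic constraints. Theorem 3 shows that no reformulation of bounded size extends this to three-state agents, already in networks of six agents.

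## 6 Conclusions

The semidefinite program that adapts local terminal sets cannot in general be replaced by a small LP or SOCP at a bounded loss. On star networks, the best worst-case loss of a polynomial-size SOCP lies between $n^{\Omega(1/\log\log n)}$ and $n^{1/4}$. Closing this gap remains open. The lower bound is asymptotic and uses a hub of growing degree and dimension. The LMI order needed for exact reformulation, and the exponent $1/4$ for conditions independent of the state dimension, are sharp.

## A Proofs in Section 3

### A.1 Proof of Lemma 1

By the Schur complement, the LMI in (3) holds if and only if $\beta_jH_{ij}=0$ whenever $\sigma_{ij}=0$, and

$$\sum_{j:\,\sigma_{ij}>0}\frac{\beta_j^2}{\sigma_{ij}}H_{ij}H_{ij}^\top\preceq\beta_iI.$$

To obtain (6), take $\sigma_j=\sigma_{ij}$ and $\tau_j=\beta_j^2/\sigma_{ij}$, with $\tau_j=0$ if $\sigma_{ij}=0$. Conversely, (6) gives $\tau_j\ge\beta_j^2/\sigma_j$ if $\sigma_j>0$, and $\beta_j=0$ otherwise. Setting the multipliers outside $J_i$ to zero gives (3). ∎

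### A.2 Proof of Theorem 1

Write $Q_j=H_{ij}H_{ij}^\top$, and let sums range over $J_i\setminus\{i\}$. Define

$$\mathcal C=\Big\{y\ge0:\ \sum_jy_jQ_j\preceq(1-s)(I-Q_i/s)\text{ for some }s\in[\|Q_i\|,1]\Big\},$$

where $Q_i/s$ means zero if $Q_i=0$. The right side equals $I+Q_i-sI-Q_i/s$, which is concave in $s$. It is positive definite for $\|Q_i\|<s<1$. Hence $\mathcal C$ is convex, compact and down-closed, and has non-empty interior.

In (6) with $\beta_i=1$, put $\sigma_i=s$ and $\tau_i=1/s$, or put $s=0$ if $i\notin J_i$. The substitution $\sigma_j=(1-s)p_j$, $\tau_j=y_j/(1-s)$ gives

$$\mathcal B_i=\Big\{b\ge0:\ b_j^2\le p_jy_j\text{ for some }y\in\mathcal C,\ p\ge0,\ \sum_jp_j\le1\Big\}.$$

The case $s=1$ contributes only $b=0$, which lies in both sets.

The convex body $\{y:(|y_j|)_j\in\mathcal C\}$ is invariant under sign changes. So is its inscribed ellipsoid of maximum volume, which therefore has the form $\{y:\sum_j\gamma_j^4y_j^2\le1\}$. By the theorem of John (1948), the body lies in the $\sqrt d$-dilate of this ellipsoid. Goemans et al. (2009) use the same step for submodular functions.

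For $b\in\mathcal B_i$, Hölder's inequality now gives

$$\sum_j(\gamma_jb_j)^{4/3}\le\sum_jp_j^{2/3}(\gamma_j^2y_j)^{2/3}\le\Big(\sum_j\gamma_j^4y_j^2\Big)^{1/3}\le d^{1/3},$$

so $b\in d^{1/4}\mathcal L$. For $b\in\mathcal L$, choose $p_j=(\gamma_jb_j)^{4/3}$ and $y_j=\gamma_j^{-2}(\gamma_jb_j)^{2/3}$. Then $y$ lies in the ellipsoid and $p_jy_j=b_j^2$, so $b\in\mathcal B_i$. ∎

## B Proofs in Section 4

### B.1 Preliminaries

A conic description of a set gives one of the same size for its preimage under any affine map. We also need the following version of the factorisation theorem of Gouveia et al. (2013).

**Lemma 2.** *Let $\mathcal S$ have a description of size $(m,\kappa)$. Take points $x_t\in\mathcal S$ and affine functions $\phi_y$ that are nonnegative on $\mathcal S$. Then the matrix $[\phi_y(x_t)]$ is a sum of $m+1$ entrywise nonnegative matrices of rank at most $\kappa$. If the cones are semidefinite of order at most $k$, each summand has entries $\operatorname{tr}(G_tY_y)$ with $G_t,Y_y\succeq0$ of order $k$.*

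**Proof.** Take a relative interior point of the set of feasible pairs in (5). Replace each $\mathcal K_l$ by the face that contains the image of this point in its relative interior. The feasible set is unchanged, and Slater's condition now holds. Conic duality gives

$$\phi_y(x)=c_y+\sum_l\langle\lambda_{y,l},\Lambda_l(x,\eta)\rangle$$

on the feasible set, with $c_y\ge0$ and $\lambda_{y,l}$ in the dual cone of the $l$-th face. Choosing a feasible $\eta_t$ for each $x_t$ gives the summands. The last assertion holds because the faces of a semidefinite cone are semidefinite cones of no larger order. ∎

A *pseudo-expectation of degree $2\ell$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2\ell$ in $\pm1$-valued variables. It satisfies $\tilde{\mathbb E}1=1$ and is nonnegative on nonnegative functions of at most $2\ell$ variables. In particular, $|\tilde{\mathbb E}\chi_T|\le1$.

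For a graph with edge set $E$, let

$$\operatorname{cut}(z)=z^\top\Delta z,\qquad\Delta=\frac1{4|E|}\sum_{\{a,b\}\in E}(e_a-e_b)(e_a-e_b)^\top,$$

and let $\operatorname{opt}$ be the maximum of $\operatorname{cut}$ over sign vectors. We use three published results.

- **(F1)** For every $\epsilon>0$ there are $\gamma>0$ and arbitrarily large graphs, on $\nu_0$ vertices, with a pseudo-expectation of degree at least $\nu_0^\gamma$ satisfying $\tilde{\mathbb E}\operatorname{cut}\ge(2-\epsilon)\operatorname{opt}$ (Charikar et al., 2009; see also Kothari et al., 2017, Section 1.1).
- **(F2)** $\operatorname{opt}\ge0.878\max\{\operatorname{tr}(\Delta Z):Z\succeq0,\ Z_{aa}=1\}$ (Goemans & Williamson, 1995).
- **(F3)** A polynomial $f$ of degree at most $j$ on the sign cube satisfies $\|f\|_{L^q}\le(q-1)^{j/2}\|f\|_{L^2}$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21).

If $\mathcal Y$ is a subset of the cube of measure $p>0$, then for $q\ge2$,

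$$\sum_{|U|=j}\mathbb E[\chi_U\mid\mathcal Y]^2\le q^jp^{-2/q}. \tag{B.1}$$

Indeed, let $f=\sum_{|U|=j}\mathbb E[\chi_U\mid\mathcal Y]\chi_U$. Hölder's inequality gives $\|f\|_{L^2}^2=\mathbb E[f\mid\mathcal Y]\le p^{-1/q}\|f\|_{L^q}$, and (F3) gives (B.1).

### B.2 A lifting lemma for permuted copies

Let $V=[\nu]\times[L]$ be an array with $\nu$ rows and $L\ge2$ columns, where

$$L^{1/4}\ge2^{16}\nu\ell^3(\log_2L)^2. \tag{B.2}$$

Let $\tilde{\mathbb E}$ be a pseudo-expectation of degree $2\ell$ on $\{\pm1\}^V$ such that

$$\tilde{\mathbb E}\chi_T=0\quad\text{if some column contains exactly one element of }T. \tag{B.3}$$

Let $\pi$ be a permutation of $V$ that preserves each row, let $s,y\in\{\pm1\}^V$, and put $z_v=s_vy_{\pi(v)}$. For a matrix $X$ indexed by $(\pi,s)$ and $y$, define

$$\mu(z)=\sum_{|T|\le2\ell}(\tilde{\mathbb E}\chi_T)\chi_T(z),\qquad\Psi(X)=\mathbb E_{\pi,s,y}\big[\mu(z)X((\pi,s),y)\big].$$

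Since $z$ is uniform, $\Psi(X)=\tilde{\mathbb E}F$ whenever $X=F(z)$ with $\deg F\le2\ell$. For a rank-one matrix $f(\pi,s)g(y)$,

$$|\Psi(fg)|\le\|f\|_{L^2}\|g\|_{L^2}. \tag{B.4}$$

To see this, fix $\pi$. The expectation over $s,y$ equals $\sum_T(\tilde{\mathbb E}\chi_T)\hat f_\pi(T)\hat g(\pi T)$, where hats denote Fourier coefficients. Parseval's identity and the Cauchy–Schwarz inequality then give (B.4).

The next proof uses the decomposition method of Göös et al. (2016, 2017) and Kothari et al. (2017). For its use with permutations, see Kupavskii and Zakharov (2024). Truncated test functions like $\mu$ appear in Brown-Cohen and Raghavendra (2020), and the use of (B.1) for matchings follows Gavinsky et al. (2008). Here the array has at least $L$ variables, so a decay of $L^{-3/4}$ per variable cannot pay for a sum over all monomials. Condition (B.3) makes up the difference.

**Lemma 3.** *If $f$ and $g$ take values in $[0,1]$, then $\Psi(fg)\ge-4^{-\ell}$.*

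**Proof.** By integrating over level sets, we may assume that $f$ and $g$ are the indicators of sets $\mathcal A$ and $\mathcal Y$.

*Step 1: partition of $\mathcal A$.* A *pattern* on $D\subseteq V$ prescribes $(\pi(v),s_v)$ for all $v\in D$. If $|D|\le3\ell$, its probability is at most $(2(L-3\ell))^{-|D|}\le L^{-|D|}$.

Suppose that the unassigned part $\mathcal A'$ of $\mathcal A$ has measure above $L^{-\ell/4}$. Among the patterns with $|D|\le3\ell$ whose probability conditional on $\mathcal A'$ is at least $L^{-3|D|/4}$, choose one with $|D|$ largest. The empty pattern qualifies. Remove the set $\mathcal A''$ of elements of $\mathcal A'$ that match it, and repeat.

Since $L^{-|D|}\ge\mathbb P(\mathcal A'')\ge L^{-3|D|/4-\ell/4}$, each piece has

$$|D|\le\ell,\qquad\mathbb P(\mathcal A'')\ge L^{-\ell}.$$

By maximality, every pattern on a set $T\subseteq V\setminus D$ with $|T|\le2\ell$ has probability at most $L^{-3|T|/4}$ conditional on $\mathcal A''$. There are at most $L^\ell$ pieces. By (B.4), the final unassigned part contributes at least $-L^{-\ell/8}$ to $\Psi(fg)$.

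*Step 2: partition of $\mathcal Y$.* For each piece $\mathcal A''$, split $\mathcal Y$ into at most $2^\ell$ parts $\mathcal Y''$ according to the values of $y$ on $\pi(D)$. By (B.4), the pairs with $\mathbb P(\mathcal Y'')<L^{-4\ell}$ together contribute at least

$$-L^\ell2^\ell L^{-2\ell}=-(2/L)^\ell.$$

Fix one of the other pairs, and write $\mathbb E''$ for the expectation on $\mathcal A''\times\mathcal Y''$. On this set $z_D$ equals a constant $\zeta$, so

$$\mu(z)=\sum_{T\subseteq V\setminus D}c_T\chi_T(z),\qquad c_T=\sum_{R\subseteq D,\ |R|+|T|\le2\ell}(\tilde{\mathbb E}\chi_{R\cup T})\chi_R(\zeta).$$

We always have $|c_T|\le2^\ell$. If $|T|\le\ell$, then $c_T=2^{|D|}\tilde{\mathbb E}[1_{z_D=\zeta}\chi_T]$. The functions $1_{z_D=\zeta}(1\pm\chi_T)$ are nonnegative and involve at most $2\ell$ variables, so

$$|c_T|\le c_\emptyset\quad\text{for }|T|\le\ell.$$

Call $T\subseteq V\setminus D$ *paired* if no column disjoint from $D$ contains exactly one element of $T$. By (B.3), $c_T=0$ unless $T$ is paired. A paired set of size $j\le2\ell$ lies in the columns meeting $D$ and at most $j/2$ further columns. These columns hold at most $2\ell\nu$ elements. The number of such sets is therefore at most

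$$L^{j/2}(2\ell\nu)^j/j!. \tag{B.5}$$

*Step 3: Fourier estimate.* For $1\le j\le2\ell$, let $\Sigma_j=\sum_T|\mathbb E''\chi_T(z)|$, where the sum is over paired sets of size $j$. In this step $\pi$ has its marginal distribution on $\mathcal A''$. Then

$$\mathbb E''\chi_T(z)=\mathbb E_\pi[a_\pi(T)b(\pi T)],$$

where $a_\pi(T)=\mathbb E''[\chi_T(s)\mid\pi]$ and $b(U)=\mathbb E''\chi_U(y)$.

Put $q=8\ell\log_2L$. From (B.1), $\sum_{|U|=j}b(U)^2\le2q^j$. Let $p_\pi$ be the measure of $\{s:(\pi,s)\in\mathcal A''\}$. Then $\mathbb E_\pi p_\pi^{-1}\le1/\mathbb P(\mathcal A'')\le L^\ell$. By (B.1) and Jensen's inequality,

$$\mathbb E_\pi\sum_{|T|=j}a_\pi(T)^2\le q^jL^{2\ell/q}\le2q^j.$$

The event $\pi T=U$ is a union of at most $j!\,2^j$ patterns on $T$. Step 1 therefore gives

$$\mathbb E_\pi b(\pi T)^2\le j!\,2^jL^{-3j/4}\cdot2q^j.$$

Combining these bounds with (B.5), the Cauchy–Schwarz inequality and (B.2) yields

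$$\Sigma_j^2\le4\big(4\ell\nu q^2L^{-1/4}\big)^j\le4\cdot2^{-8j}.$$

Thus $\Sigma_j\le8^{-j}$.

*Step 4: summation.* For the fixed pair,

$$\mathbb E''\mu\ge c_\emptyset\Big(1-\sum_{j\ge1}8^{-j}\Big)-2^\ell\sum_{j>\ell}8^{-j}\ge-\tfrac17\,4^{-\ell}.$$

The pairs are disjoint, and (B.2) implies $L\ge2^{64}$. Hence

$$\Psi(fg)\ge-\tfrac17\,4^{-\ell}-L^{-\ell/8}-(2/L)^\ell\ge-4^{-\ell}.\qquad∎$$

**Lemma 4.** *Suppose that $X$ has entries in $[0,1]$, that $\Psi(X)\le-1$, and that $X$ is a sum of $m+1$ entrywise nonnegative matrices of rank at most $\kappa$. Then (11) holds.*

**Proof.** Let $Y$ be a summand and let $0<\epsilon\le1$. The rows of $Y$ lie in the unit ball of its row space under the maximum norm. By comparison of volumes, a maximal $\epsilon$-separated set of rows has at most $(3/\epsilon)^\kappa$ elements.

Form $Y'$ by replacing each row with a nearest element of this set. Then $Y'$ is a sum of at most $(3/\epsilon)^\kappa$ matrices covered by Lemma 3. The difference $Y-Y'$ has rank at most $\kappa$ and entries of modulus at most $\epsilon$. Its singular values with respect to the uniform probability measures therefore sum to at most $\epsilon\sqrt\kappa$. By (B.4),

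$$\Psi(Y)\ge-(3/\epsilon)^\kappa4^{-\ell}-\epsilon\sqrt\kappa.$$

Take $\epsilon=1/(2(m+1)\sqrt\kappa)$ and add over the summands. This gives

$$4^\ell\le2(m+1)\big(6(m+1)\sqrt\kappa\big)^\kappa\le(12m\kappa)^{2\kappa}.\qquad∎$$

### B.3 Proof of Theorem 2

*Base graph.* Apply (F1) with $\epsilon=0.04$ and delete isolated vertices. Recall that $\operatorname{opt}\ge1/2$ and $\tilde{\mathbb E}\operatorname{cut}\le1$. For some integer $c_1$ and infinitely many $\ell$, we obtain a graph on $\nu_0\le\ell^{c_1}$ vertices and a pseudo-expectation of degree $2\ell$ with

$$\tilde{\mathbb E}\operatorname{cut}\ge0.98,\qquad\operatorname{opt}\le0.52.$$

Averaging over $z\mapsto-z$ ensures $\tilde{\mathbb E}z_a=0$ for all $a$. Since $0.52/0.878<3/5$, (F2) and semidefinite duality give numbers $\omega_a>0$ with

$$\Delta\preceq\operatorname{diag}(\omega),\qquad\sum_a\omega_a=3/5. \tag{B.6}$$

Put $\nu=r\nu_0$ and $L=\ell^{4c_1+17}$. For large $\ell$, (B.2) holds for every $r\le\ell$.

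*Network.* For each edge $\{a,b\}$ with $a<b$, each $t,t'\in[L]$ and each sign $\varsigma$, consider the vector

$$\frac1{2\sqrt{|E|}}\Big(\frac{e_{a,t}}{\sqrt{\omega_a}}-\varsigma\frac{e_{b,t'}}{\sqrt{\omega_b}}\Big)\in\mathbb R^{\nu_0L}. \tag{B.7}$$

These vectors span $\mathbb R^{\nu_0L}$. The leaves are indexed by $r$-tuples of them, and the column $H_j$ is the Kronecker product of the tuple. The hub has $(\nu_0L)^r$ states, and there are $(2|E|L^2)^r$ leaves. Hence $\ell^r\le n\le\ell^{c_0r}$ with $c_0=10c_1+35$.

**Claim.** *Let $0<C\le\frac14(5/4)^r$, and let $\mathcal S'\subseteq\mathbb R^d$ contain $C^{-1}\mathcal B_0$. Suppose that*

$$\sum_j|\xi_j|\,|H_j^\top\theta|\le2\quad\text{for all }\xi\in\mathcal S'\text{ and all unit vectors }\theta. \tag{B.8}$$

*Then every conic description of $\mathcal S'$ satisfies (11).*

The claim implies the theorem. Given a $C$-surrogate $\mathcal S$, take $\mathcal S'=\{\xi:(0,\xi)\in\mathcal S\}$, which contains $C^{-1}\mathcal B_0$ by (10). Setting any leaf states to zero does not leave a safe product, and the input does not affect the next hub state. Hence $\|\sum_{j\in J}H_j\xi_j\|\le1$ for every set $J$ of leaves. Applying this separately to the positive and the negative terms $\xi_jH_j^\top\theta$ gives (B.8).

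It remains to prove the claim.

*Test points.* First let $r=1$, and write $\pi(a,t)=(a,\pi_a(t))$. Given $(\pi,s)$, select for each edge $\{a,b\}$ and each $t\in[L]$ the vector (B.7) with positions $\pi_a(t),\pi_b(t)$ and sign $s_{a,t}s_{b,t}$.

In the orthonormal basis $s_{a,t}e_{a,\pi_a(t)}$, the sum of the outer products of the selected vectors is block diagonal. Its $L$ blocks all equal $\operatorname{diag}(\omega)^{-1/2}\Delta\operatorname{diag}(\omega)^{-1/2}$. By (B.6), the sum is at most $I$.

For general $r$, divide the rows of $V$ into $r$ groups of $\nu_0$ and make this selection in each group. Select a leaf if its $h$-th factor is selected in group $h$ for every $h\in[r]$. There are $R=(|E|L)^r$ selected leaves. Their sum $\sum H_jH_j^\top$ is a Kronecker product of matrices between $0$ and $I$, so it is at most $I$.

Let $b^{\pi,s}$ equal $R^{-1/2}$ on the selected leaves and zero elsewhere. Taking $\sigma_j=1/R$ and $\tau_j=1$ on these leaves in (6) shows that $b^{\pi,s}\in\mathcal B_0$.

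*Test inequalities.* Let $y^h$ be the part of $y$ in group $h$, and define the unit vector

$$\theta_y=\bigotimes_{h=1}^r\sum_{a,t}\sqrt{\frac{5\omega_a}{3L}}\,y^h_{a,t}e_{a,t}.$$

In group $h$, the selected vector for the edge $\{a,b\}$ and column $t$ has an inner product of modulus

$$\sqrt{\frac5{3|E|L}}\cdot\frac{1-z^h_{a,t}z^h_{b,t}}2$$

with the $h$-th factor of $\theta_y$. Consequently,

$$\sum_jb_j^{\pi,s}|H_j^\top\theta_y|=P(z):=\Big(\frac53\Big)^{r/2}\prod_{h=1}^r\frac1L\sum_{t=1}^L\operatorname{cut}(z^h_{\cdot,t}).$$

Apply Lemma 2 to the points $b^{\pi,s}/C$ and the functions $1-\frac12\sum_j\xi_j|H_j^\top\theta_y|$, which are nonnegative on $\mathcal S'$ by (B.8). The resulting matrix $X=1-P(z)/(2C)$ has entries in $[0,1]$. It is a sum of $m+1$ nonnegative matrices of rank at most $\kappa$.

*Pseudo-expectation.* The array $V$ consists of $rL$ disjoint copies of the vertex set, one for each group and column. Define $\tilde{\mathbb E}\chi_T$ as the product of the base moments over these copies. On any $2\ell$ variables this is a product of probability distributions, so it is a pseudo-expectation of degree $2\ell$. It satisfies (B.3) because the base first moments vanish.

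Since $\deg P\le2r\le2\ell$ and the factors of $P$ use different groups,

$$\tilde{\mathbb E}P\ge\big(0.98\sqrt{5/3}\big)^r\ge(5/4)^r\ge4C.$$

Thus $\Psi(X)\le-1$, and Lemma 4 proves the claim. ∎

For Remark 1, use the indicator vectors of the selected leaves, divided by $C$, and the inequalities $\sum_j\tau_j(H_j^\top\theta_y)^2\le1$. Then $X=1-(5/3)^{r/2}P(z)/C$. Again $\Psi(X)\le-1$ when $C\le\frac12(25/16)^r$, and Lemma 4 applies.

### B.4 Proofs of Corollaries 1 and 2

*Corollary 1.* For the first statement, fix $r$ with $(5/4)^r\ge4C$. Then $\ell\ge n^{1/(c_0r)}$, and (11) with $\kappa=3$ gives $m\ge2^{\ell/3}/36$. Take $\delta=1/(2c_0r)$ and $\ell$ large.

For the second statement, take $r=\lfloor\ell^{1/(3a)}\rfloor$. Since $\log n\le c_0r\log\ell$, the left side of (11) is $O((\log n)^{2a})=o(\ell)$. Hence $C>\frac14(5/4)^r$ for large $\ell$. Moreover, $\log n\ge r\log\ell\ge\ell^{1/(3a)}$ for large $\ell$, so

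$$r\ge\frac{\log n}{c_0\log\ell}\ge\frac{\log n}{3ac_0\log\log n}.$$

The factor $1/4$ is absorbed into $c$ because $r\to\infty$. ∎

*Corollary 2.* Line $j$ has states $x_{j,0},\dots,x_{j,N}$, each bounded by $1/\|H_j\|$. Its nominal dynamics are $x_{j,t}^+=x_{j,t+1}$ for $t<N$ and $x_{j,N}^+=u_j$. The hub is driven by the states $x_{j,0}$. We keep $K=K_f=0$ and $F_i=I$. Assumption 1 holds with terminal weight $I$ at the hub and $\|H\|^2+t+1$ at agent $(j,t)$.

Let $x(\xi)$ have $x_{j,N}=\xi_j$ and all other entries zero. Let $\mathcal S'$ be the set of $\xi$ for which the given MPC problem is feasible at $x(\xi)$. Every input sequence gives $\bar x_{j,0}(N)=\xi_j$. Safety therefore implies (B.8), exactly as before.

We next show that $x(b/2)\in\mathcal F_N$ for all $b\in\mathcal B_0$. Under zero input the hub stays at zero up to time $N$, and all other states stay within half their bounds. The tightened constraints therefore hold for a small disturbance box.

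Choose the disturbance ellipsoid so small that $\|H_{i\mathrm w}\|\le\epsilon$ for all $i$, and take the radii

$$\beta_0=1,\qquad\beta_{j,t}=b_j/2+(N+1-t)\epsilon.$$

For a scalar agent, (6) reads $\sum_j\|H_{ij}\|\beta_j\le\beta_i$, which these radii satisfy. For the hub, (6) defines a convex cone in all its variables, so solutions can be added. The vector $b/2$ needs hub radius $1/2$, the increment on leaf $j$ needs $(N+1)\epsilon\|H_j\|$, and the disturbance needs at most $\epsilon$. For small $\epsilon$, independent of $b$, the total is at most one and (4) also holds.

Thus $\mathcal S'\supseteq(2C)^{-1}\mathcal B_0$, and the claim of Appendix B.3 applies. ∎

### B.5 Proof of Theorem 3

We reduce the statement, by a limit, to the Ramsey argument of Averkov (2019), which extends Fawzi (2019).

Index the leaves by $j=0,\dots,2k-2$ and the coordinates by $0,\dots,k-1$. Let $E_j$ have ones where the row and column indices sum to $j$, and zeros elsewhere. For $0<\epsilon<1$, put $H_j=(I-\epsilon E_j)^{1/2}$. Suppose that each of these networks has a description by $m$ LMIs of order at most $k-1$.

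For a positive integer $t$, let

$$v(t)=(1,t,\dots,t^{k-1})^\top,\qquad Z(t)=\sum_jt^j,\qquad b_j(t)=t^j/Z(t).$$

Since $\sum_jt^jE_j=v(t)v(t)^\top\succeq0$, the choice $\sigma=\tau=b(t)$ in (6) shows that $b(t)\in\mathcal B_0$.

By Ramsey's theorem, choose $t_{\max}$ so that every colouring of the $(k-1)$-subsets of $[t_{\max}]$ with $k^{m+1}$ colours has a monochromatic $k$-set. For each $(k-1)$-subset $T$, let $\theta_T$ be the normalised coefficient vector of the polynomial $\prod_{s\in T}(t-s)$. Define

$$X_\epsilon(t,T)=\frac2\epsilon\Big(1-\sum_jb_j(t)\|H_j\theta_T\|\Big).$$

As $\epsilon\to0$, this tends to $X_0(t,T)=(v(t)^\top\theta_T)^2/Z(t)$, which vanishes exactly when $t\in T$.

Apply Lemma 2 and (9) to the section of $\mathcal T$ on which the hub state is zero and each leaf state is a multiple of a fixed unit vector. This writes $X_\epsilon$ as a sum of $m+1$ terms $\operatorname{tr}(G_{l,t}Y_{l,T})$, with positive semidefinite factors of order $k-1$.

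By a congruence, we may assume that $\sum_tG_{l,t}$ is an orthogonal projector. We may also compress each $Y_{l,T}$ to its range. Then $G_{l,t}\preceq I$ and $\operatorname{tr}Y_{l,T}\le\sum_tX_\epsilon(t,T)$. The factors are thus bounded as $\epsilon\to0$, and a convergent subsequence gives a factorisation of $X_0$ of the same form.

For this factorisation, let $U_l(T)$ be the sum of the ranges of $G_{l,t}$ over $t\in T$. Colour $T$ by $(\dim U_l(T))_l$, and take a monochromatic $k$-set $R$. The space $U_l(R)$ has dimension at most $k-1$, so it equals $U_l(T)$ for some $(k-1)$-subset $T\subset R$. Since the dimensions agree, it equals $U_l(T)$ for all of them.

Write $R=T\cup\{t\}$. As $X_0(s,T)=0$ for all $s\in T$, each $Y_{l,T}$ vanishes on $U_l(T)=U_l(R)$. Hence $X_0(t,T)=0$, although $t\notin T$. This is a contradiction. ∎

### B.6 Proof of Theorem 4

We use sets with small intersections, as in lower bounds for sketching valuations (Badanidiyuru et al., 2012).

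Index the leaves by $\mathbb F_q^2$. Let $\mathcal G$ be a set of polynomials over $\mathbb F_q$ of degree at most $g$ that includes all constants. There are $2^{q^{g+1}-q}$ such sets. Let $H_j$ be the diagonal matrix indexed by $\mathcal G$ whose entry at $f$ is one if $j$ lies on the graph of $f$, and zero otherwise. Then $\|H_j\|=1$ and $H$ has full row rank.

For any polynomial $f$ of degree at most $g$, let $b^f$ equal $1/\sqrt{qg}$ on its graph and zero elsewhere.

- If $f\notin\mathcal G$, its graph meets each graph from $\mathcal G$ in at most $g$ points. Taking $\sigma_j=1/q$ and $\tau_j=1/g$ on the graph shows that $b^f\in\mathcal B_0$.
- If $f\in\mathcal G$, then $\sum_jb_j^f\|H_je_f\|=\sqrt{q/g}>C$, so $b^f/C$ violates (9).

The member of $\mathfrak S$ assigned to $\mathcal G$ therefore contains $b^f/C$ exactly when $f\notin\mathcal G$. Different sets $\mathcal G$ require different members. ∎
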